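\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large Necessary and sufficient conditions for Hilbert-Schmidt solutions of an algebraic Riccati equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We study the bounded nonnegative solutions of $A^*P+PA+P\Gamma P=F$, where $-A$ generates a $C_0$-semigroup on a separable complex Hilbert space, $\Gamma$ is bounded and self-adjoint, and $F$ is bounded and nonnegative. We prove that every Hilbert-Schmidt $F\ge0$ admits a Hilbert-Schmidt solution if and only if $\Gamma\ge0$, the semigroup is quasi-compact and a Hautus condition holds, and we determine when the solution is unique for all such $F$. Next, for $m$-accretive $A$ and $\Gamma\ge0$ satisfying a uniform Hautus condition, we find exactly those $F$ for which the solution is Hilbert-Schmidt, or lies in a Schatten class of order $q\in[2,\infty)$. The criterion is the convergence of an explicit integral involving only $F$ and the resolvent of $A$. For $m$-accretive $A$ it also applies to the stabilizing solution of the $H^\infty$-control equation, when this exists, without a sign condition on $\Gamma$. A parabolic equation with a Hardy potential and a Schr\"odinger equation serve as examples.

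\section{Introduction}

Feedback laws for linear partial differential equations are built from the solution of an operator Riccati equation. For their computation it matters whether this solution is Hilbert-Schmidt, that is, whether it has a square integrable kernel.

Let $H$ and $Z$ be separable complex Hilbert spaces and let $-A$ generate a $C_0$-semigroup $T(t)$ on $H$. Consider the system
\begin{equation}
y'(t)+Ay(t)=B_1w(t)+B_2u(t),\quad t>0,\qquad y(0)=0, \label{sys}
\end{equation}
with disturbance $w$, control $u$ and output $(Cy,u)$, where $B_1$, $B_2$ and $C:H\to Z$ are bounded. The $H^\infty$-control problem at level $\gamma>0$ leads to the feedback $u=-B_2^*Py$, where
\begin{equation}
A^*P+PA+P\Gamma P=F,\qquad P=P^*\ge0, \label{R}
\end{equation}
with $F=C^*C$ and $\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*$. Throughout the paper $\Gamma$ is a bounded self-adjoint operator and $F=C^*C$ is a bounded nonnegative one.

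The treatment of Riccati equations in spaces of Hilbert-Schmidt operators goes back to Temam \cite{Te}, see also \cite{Ba}. Our starting point is Theorem 2.1 of Marinoschi \cite{M1}, on which the approximation method in \cite{M2} is based. It states that (\ref{R}) has a unique solution in a space $\mathcal V$ of Hilbert-Schmidt operators when $A$ is coercive in a variational triplet with compact embedding and $\Gamma$, $F$ are nonnegative and Hilbert-Schmidt. Theorem 3.1 of \cite{M1} allows $A\ge0$, but asks that $\Gamma$ be both Hilbert-Schmidt and coercive, which is possible only if $\dim H<\infty$. The monotonicity argument in \cite{M1} uses the positivity of $\Gamma P$, which may fail for noncommuting factors, and we do not rely on it.

Other sufficient conditions for nuclear or Hilbert-Schmidt solutions and feedback operators are given by Curtain, Mikkola and Sasane \cite{CMS}. For the Lyapunov equation, $\Gamma=0$, Schatten class properties and eigenvalue decay are studied in \cite{ORW} and \cite{GK}. Closest to our second result is the work of Harper and Smith \cite{HS}, whose reproducing kernel tests for Schatten classes correspond to the linear equation with $F$ of rank one. For the nonlinear equation we know of no earlier characterization either of the pairs $(A,\Gamma)$ or of the data $F$ which give Hilbert-Schmidt solutions.

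This paper gives both, the second one for $m$-accretive $A$ under a stabilizability condition. After some preliminaries, Theorem \ref{T2} describes all pairs $(A,\Gamma)$ for which data in the Schatten class $\Sc_p$ always admit solutions in $\Sc_q$, where $1\le p\le q<2p$. Corollary \ref{C2} then replaces the hypotheses of \cite[Theorem 2.1]{M1} by necessary and sufficient ones. Theorem \ref{T3}, our principal result, concerns $m$-accretive $A$ and $\Gamma\ge0$ subject to the uniform Hautus condition (\ref{UH}). With $G(\lambda)=C(\lambda+A)^{-1}$ and $\lambda=\sigma+i\omega$, it shows in particular that
\[
P\ \hbox{is Hilbert-Schmidt}\iff
\int_0^\infty\!\!\int_{\mathbb R}\tr\big[G^*G(I+G^*G)^{-1}\big]^2\,d\omega\,d\sigma<\infty .
\]
Here neither $F$, nor $\Gamma$, nor the resolvent of $A$ has to be compact. There is a similar criterion for each $\Sc_q$ with $2\le q<\infty$; we do not obtain one for $q<2$. Theorem \ref{T4} treats stabilizing solutions for indefinite $\Gamma$, and two examples close the paper.

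The existence and uniqueness arguments follow classical linear-quadratic theory (compare \cite{Ku}, \cite{CDW}, \cite{PZ} for uniqueness). The main new points are the necessity in Theorem \ref{T2} and the integral criterion.

\subsection{Preliminaries}

The scalar product $(\cdot,\cdot)$ is linear in the first variable, $|\cdot|$ is the norm of a vector and $x\otimes x=(\cdot,x)x$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the norm of $\Sc_p$ (equal to $\infty$ outside $\Sc_p$), and $\|\cdot\|_{L^2}$ for the $L^2$ norm on $(0,\infty)$. Thus $\Sc_2$ is the Hilbert-Schmidt class. We set
\[
g=\max\{1,\|\Gamma\|\},\qquad M=\sup_{0\le t\le1}\|T(t)\|.
\]

\begin{definition}
A solution to (\ref{R}) is a bounded operator $P=P^*\ge0$ such that
\[
(Px_1,Ax_2)+(Ax_1,Px_2)+(\Gamma Px_1,Px_2)=(Fx_1,x_2)\quad\hbox{for all }x_1,x_2\in D(A).
\]
\end{definition}

A trajectory with input $v\in L^2_{\rm loc}([0,\infty);H)$ is a mild solution of $y'+Ay=v$. If $P$ is a solution and $y_1,y_2$ are trajectories with inputs $v_1,v_2$, approximation by classical solutions shows that $(Py_1,y_2)$ is locally absolutely continuous and
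\begin{equation}
\frac d{dt}(Py_1,y_2)=-(Fy_1,y_2)+(\Gamma Py_1,Py_2)+(v_1,Py_2)+(Py_1,v_2). \label{E}
\end{equation}

We shall use the following known results.

(a) (\cite[Section 6.2]{CZ}) Let $\Gamma\ge0$. Suppose that for each $x$ there is $u$ for which the trajectory with $y(0)=x$ and input $\Gamma^{1/2}u$ has finite cost $\|Cy\|_{L^2}^2+\|u\|_{L^2}^2$. Then (\ref{R}) has a smallest solution $P_-$. The minimal cost is $(P_-x,x)$, and it is attained for $u=-\Gamma^{1/2}P_-y$.

(b) (Gearhart-Pr\"uss theorem, \cite[Section V.1]{EN}) A semigroup on $H$ is exponentially stable if the resolvent of its generator exists and is bounded on $\{\re\lambda>0\}$.

(c) (\cite[Section V.3]{EN}) The semigroup is called quasi-compact if $\|T(t)-K\|<1$ for some $t>0$ and some compact $K$. Equivalently, $H$ is the direct sum of closed invariant subspaces $H_0$ and $H_s$, with $\dim H_0<\infty$ and $T(t)$ exponentially stable on $H_s$. One may take for $H_0$ the spectral subspace of $-A$ corresponding to $\{\re\lambda\ge0\}$. Quasi-compactness is preserved by compact perturbations of the generator.

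(d) (Peller \cite{P1}, \cite[Chapter 6, Section 9]{P2}) Let $1<r<\infty$, let $h_n:H\to Z$ be bounded and let $\phi(z)=\sum_{n\ge0}h_nz^{n+1}$ be analytic in the unit disc $\mathbb D$. The block Hankel matrix $(h_{n+m})_{n,m\ge0}$ satisfies
\[
\|(h_{n+m})\|_r^r\le c_r\int_{\mathbb D}(1-|z|^2)^r\|\phi'(z)\|_r^r\,d\nu(z),
\]
where $\nu$ has density $(1-|z|^2)^{-2}$ with respect to area and $c_r$ depends only on $r$.

\begin{lemma}\label{L1}
Let $P$ be a solution to (\ref{R}).

(i) Each $x\in H$ is the initial value of a trajectory $y$ with an input $v$ such that $\|Cy\|_{L^2}^2+\|v\|_{L^2}^2\le g(Px,x)$.

(ii) Let $\Gamma\ge0$, $\re\lambda\ge0$, $x\in D(A^*)$, $|x|=1$ and $r=(\lambda+A^*)x$. If $F\ge f\,x\otimes x+\eta^{-1}r\otimes r$ with $f,\eta>0$, then
\[
(Px,x)^2\ge\frac f{\eta+(\Gamma x,x)}.
\]
\end{lemma}

\noindent\textbf{Proof.} For the feedback $v=-gPy$, (\ref{E}) gives $\frac d{dt}(Py,y)\le-|Cy|^2-g^{-1}|v|^2$. This proves (i).

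For (ii) take $y(0)=x$ and the input $\Gamma^{1/2}u$, with $u=-\Gamma^{1/2}Py$. Then (\ref{E}) gives $\|Cy\|_{L^2}^2+\|u\|_{L^2}^2\le(Px,x)$. The function $a=(y,x)$ satisfies $a(0)=1$ and $a'=\bar\lambda a+b$, where $b=-(y,r)+(u,\Gamma^{1/2}x)$. By the Cauchy-Schwarz inequality,
\[
f\|a\|_{L^2}^2+\frac{\|b\|_{L^2}^2}{\eta+(\Gamma x,x)}
\le f\|a\|_{L^2}^2+\eta^{-1}\|(y,r)\|_{L^2}^2+\|u\|_{L^2}^2\le(Px,x).
\]
Since $(|a|^2)'\ge-2|a||b|$ and $a\in L^2$, we have $1\le2\|a\|_{L^2}\|b\|_{L^2}$. The arithmetic-geometric mean inequality ends the proof.\hfill$\square$

\begin{lemma}\label{L2}
If (\ref{R}) has a solution for every $F\ge0$ of rank one, then $\Gamma\ge0$.
\end{lemma}

\noindent\textbf{Proof.} Let $|c|=1$, let $P_n$ be a solution for $F=n^2c\otimes c$, and put $c_n=n\int_0^{1/n}T(t)^*c\,dt$. Given $x$, take $y,v$ from Lemma \ref{L1}(i). From
\begin{equation}
T(t)x=y(t)-\int_0^tT(t-s)v(s)\,ds \label{Du}
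\end{equation}
we get $|(x,c_n)|\le n^{1/2}\|(y,c)\|_{L^2}+Mn^{-1/2}\|v\|_{L^2}$. Hence
\begin{equation}
|(x,c_n)|^2\le\theta_n(P_nx,x)\quad\hbox{for all }x\in H,\qquad\theta_n=g(1+M)^2/n. \label{cn}
\end{equation}
Fix $\tau>0$ and set $\xi(t)=T(\tau-t)^*c_n$. Let $y$ now be the trajectory on $[0,\tau]$ with $y(0)=0$ and input $v=-\frac12\Gamma(P_ny+\xi)$. By (\ref{E}), the function $\varphi=(P_ny,y)-2\re(y,\xi)$ satisfies
\[
\varphi'\le(\Gamma P_ny,P_ny)+2\re(v,P_ny-\xi)=(\Gamma\xi,\xi).
\]
We have $\varphi(0)=0$, and $\varphi(\tau)\ge-\theta_n$ by (\ref{cn}). Thus $\int_0^\tau(\Gamma T(t)^*c_n,T(t)^*c_n)\,dt\ge-\theta_n$. Let $n\to\infty$, divide by $\tau$ and let $\tau\to0$. We obtain $(\Gamma c,c)\ge0$.\hfill$\square$

\section{The case of a general generator}

No accretivity or compactness is assumed in this section.

\begin{theorem}\label{T2}
Let $1\le p\le q<2p<\infty$. The following assertions are equivalent.

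(i) For every nonnegative $F\in\Sc_p$, equation (\ref{R}) has a solution in $\Sc_q$.

(ii) $\Gamma\ge0$, the semigroup $T(t)$ is quasi-compact, and
\begin{equation}
\ker(\lambda+A^*)\cap\ker\Gamma=\{0\}\quad\hbox{for }\re\lambda\ge0. \label{H}
\end{equation}

Suppose that they hold. Then all solutions corresponding to $F\in\Sc_p$ belong to $\Sc_p$. The solution is unique for every nonnegative $F\in\Sc_p$ if and only if $A$ has no eigenvalue with negative real part.
\end{theorem}

\noindent\textbf{Proof.} We treat in turn necessity, sufficiency and uniqueness.

\noindent\textbf{Step 1.} Assume (i). By Lemma \ref{L2}, $\Gamma\ge0$. If a unit vector $x$ violated (\ref{H}), Lemma \ref{L1}(ii) with $F=x\otimes x$ would give $(Px,x)^2\ge1/\eta$ for all $\eta>0$. So (\ref{H}) holds.

We claim that there are no $\lambda_n$ and $x_n\in D(A^*)$ with
\begin{equation}
\re\lambda_n\ge0,\quad|x_n|=1,\quad x_n\to0\ \hbox{weakly},\quad r_n:=(\lambda_n+A^*)x_n\to0. \label{We}
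\end{equation}
Otherwise, along a subsequence, $|r_n|\le2^{-n}$ and $|(x_n,x_m)|\le2^{-n-m}$ for $n\ne m$. The Gram matrix of $(x_n)$ is then bounded, and so is the operator $X:\ell^2\to H$ which sends the $n$th basis vector to $x_n$. Since $2p/q>1$,
\[
F=X\operatorname{diag}(n^{-2/q})X^*+\sum_nr_n\otimes r_n
\]
belongs to $\Sc_p$. Let $P\in\Sc_q$ be a corresponding solution. Lemma \ref{L1}(ii), with $\eta=1$, gives
\[
(Px_n,x_n)\ge(1+\|\Gamma\|)^{-1/2}n^{-1/q}.
\]
These numbers form the diagonal of $X^*PX\in\Sc_q$, which must lie in $\ell^q$. This contradiction proves the claim.

Taking $\lambda_n$ constant, we see that $\lambda+A^*$ has closed range and finite-dimensional kernel whenever $\re\lambda\ge0$. The closed right half-plane therefore lies in one component of the semi-Fredholm domain of $-A^*$, and it contains resolvent points. In such a component the spectrum consists of isolated eigenvalues of finite algebraic multiplicity \cite[Section IV.5.6]{Ka}.

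Next, let $|\lambda_n|\to\infty$, $|x_n|=1$ and $r_n\to0$. For $h\in D(A)$ the sequence $\lambda_n(x_n,h)=(r_n,h)-(x_n,Ah)$ is bounded, so $x_n\to0$ weakly. Since (\ref{We}) is impossible, there are $\delta,R>0$ such that
\[
|(\lambda+A^*)x|\ge\delta|x|\quad\hbox{for }x\in D(A^*),\ \re\lambda\ge0,\ |\lambda|\ge R.
\]
Consequently, the spectrum of $-A$ in $\{\re\lambda\ge0\}$ is finite, its Riesz projection has finite rank, and the resolvent is bounded on $\{\re\lambda\ge0,\ |\lambda|\ge R\}$. On the kernel of this projection the resolvent is bounded in the whole half-plane. By (b) and (c), $T(t)$ is quasi-compact.

\noindent\textbf{Step 2.} Assume (ii), and let $\Pi_0,\Pi_s$ be the spectral projections on $H_0,H_s$. By (\ref{H}) and the finite-dimensional Hautus test, the pair $(-A|_{H_0},\Pi_0\Gamma^{1/2})$ is controllable. Each initial state can thus be steered into $H_s$ at time $1$, after which it decays exponentially with zero control. By (a), a smallest solution $P_-$ exists.

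Let $P$ be any solution. Integrating (\ref{E}) along $y=T(t)\Pi_sx$ and using $\Gamma\ge0$, we find
\begin{equation}
0\le\Pi_s^*P\Pi_s\le\int_0^\infty(T(t)\Pi_s)^*F\,T(t)\Pi_s\,dt. \label{st}
\end{equation}
If $F\in\Sc_p$, the integral converges in $\Sc_p$. Since $P-\Pi_s^*P\Pi_s$ has finite rank, $P\in\Sc_p\subset\Sc_q$.

\noindent\textbf{Step 3.} We still assume (ii). If $A$ has an eigenvalue with negative real part, then $A^*x=-\lambda x$ for some $x\ne0$ and $\re\lambda>0$. By (\ref{H}), $(\Gamma x,x)>0$. Both $0$ and $2(\re\lambda)(\Gamma x,x)^{-1}x\otimes x$ are then solutions for $F=0$.

Suppose that there is no such eigenvalue, so that $\|T(t)\|$ grows at most polynomially. Let $F\in\Sc_p$, let $P$ be a solution, and set $X=P-P_-\ge0$ and $A_-=A+\Gamma P_-$. The orbits of $e^{-tA_-}$ are trajectories with inputs in $L^2$, so they too grow at most polynomially. Subtracting the two equations, we get
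\begin{equation}
A_-^*X+XA_-+X\Gamma X=0. \label{di}
\end{equation}
Since $P_-$ is compact, $e^{-tA_-}$ is quasi-compact. Estimate (\ref{st}), applied to (\ref{di}), shows that the range $N$ of $X$ is finite-dimensional. Hence $N=XD(A)$, and by (\ref{di}) $N$ is contained in $D(A^*)$ and is invariant under $A_-^*$.

Let $L=A_-^*|_N$. By the polynomial growth, the eigenvalues of $L$ have nonnegative real parts. By (\ref{di}) and density, $2\re(LXx,x)+(\Gamma Xx,Xx)=0$ for all $x\in H$. Choose an orthonormal basis of $N$ with $Xe_j=d_je_j$, $d_j>0$. Then
\[
0\le2\re\tr L=-\sum_jd_j(\Gamma e_j,e_j)\le0.
\]
So $\Gamma$ vanishes on $N$ and the eigenvalues of $L$ are purely imaginary. On $N$ we now have $A_-^*=A^*$, and an eigenvector of $L$ would contradict (\ref{H}). Therefore $N=\{0\}$ and $P=P_-$.\hfill$\square$

\medskip

We pass to the framework of \cite{M1}. Let $V\subset H\subset V'$ be a variational triplet with $V$ compact in $H$. Let $\mathcal V$ be the space of operators which are Hilbert-Schmidt both from $H$ to $V$ and from $V'$ to $H$.

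\begin{corollary}\label{C2}
Let $A$ be the part in $H$ of a bounded operator from $V$ to $V'$ such that $\re\langle Ay,y\rangle+\kappa|y|^2\ge\alpha\|y\|_V^2$ on $V$, with $\alpha>0$ and $\kappa\ge0$. Then (\ref{R}) has a unique solution in $\mathcal V$ for every nonnegative $F\in\Sc_2$ if and only if $\Gamma\ge0$, $A$ has no eigenvalue with negative real part, and (\ref{H}) holds for $\re\lambda=0$.
\end{corollary}

\noindent\textbf{Proof.} The semigroup is analytic and $A$ has compact resolvent, so $T(t)$ is compact for $t>0$. By Theorem \ref{T2} with $p=q=2$, it is enough to show that a solution $P\in\Sc_2$ for $F\in\Sc_2$ lies in $\mathcal V$. Let $T_\kappa(t)=e^{-\kappa t}T(t)$. By (\ref{E}),
\[
P=\int_0^\infty T_\kappa(t)^*(F-P\Gamma P+2\kappa P)T_\kappa(t)\,dt .
\]
The middle factor is in $\Sc_2$ and $\|T_\kappa(t)\|$ decays exponentially. By analyticity,
\[
\alpha\|T_\kappa(t)^*x\|_V^2\le|(A^*+\kappa)T_\kappa(t)^*x|\,|T_\kappa(t)^*x|\le ct^{-1}|x|^2 .
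\]
Hence the integral converges in the Hilbert-Schmidt norm from $H$ to $V$. Since $P=P^*$, duality gives the other half of the assertion.\hfill$\square$

\medskip

For $\kappa=0$ the spectral conditions are automatic. This contains \cite[Theorem 2.1]{M1}: real spaces can be complexified, and the solution for real data is real by uniqueness.

\section{The accretive case}

In this section $A$ is $m$-accretive, that is, $\|T(t)\|\le1$. This includes the coercive case. We consider $\Gamma\ge0$ such that, for some $\delta>0$,
\begin{equation}
|(i\omega+A^*)x|^2+(\Gamma x,x)\ge\delta|x|^2\quad\hbox{for all }\omega\in\mathbb R,\ x\in D(A^*). \label{UH}
\end{equation}
This holds, for instance, if one of the operators $A$, $\Gamma$ is coercive. For $\lambda=\sigma+i\omega$, $\sigma>0$, let $G=G(\lambda)=C(\lambda+A)^{-1}$ and define
\begin{equation}
\mathcal J_q(F)=\int_0^\infty\!\!\int_{\mathbb R}\sigma^{q-2}\,\big\|G^*G(I+G^*G)^{-1}\big\|_q^q\,d\omega\,d\sigma\in[0,\infty]. \label{J}
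\end{equation}
Note that $G^*G$ depends on $C$ only through $F$. Below, $c_q$ denotes constants depending only on $q$.

\begin{theorem}\label{T3}
Let $A$ be $m$-accretive, let $\Gamma\ge0$ satisfy (\ref{UH}) and let $F\ge0$ be bounded. Then (\ref{R}) has a unique solution $P$. For $2\le q<\infty$, $P\in\Sc_q$ if and only if $\mathcal J_q(F)<\infty$. More precisely,
\begin{equation}
\frac1{4\pi^2g^q}\,\mathcal J_q(F)\le\|P\|_q^q\le c_q\,\beta^q\,\mathcal J_q(F), \label{main}
\end{equation}
where $\beta=\max\{2,(2\|F\|+\|\Gamma\|)k^2\}$ and $k=\int_0^\infty\|e^{-t(A+\Gamma)}\|\,dt<\infty$. Moreover,
\begin{equation}
\|P\|_{2p}\le\beta\,\|F\|_p^{1/2}\quad\hbox{for }1\le p<\infty. \label{sq}
\end{equation}
Conversely, if $A$ is $m$-accretive and (\ref{R}) has a solution for every nonnegative $F\in\Sc_1$, then $\Gamma\ge0$ and (\ref{UH}) holds.
\end{theorem}

We first need a result for the linear equation. It is a version, for outputs of arbitrary dimension, of the tests in \cite{HS}. The passage from contraction semigroups to Hankel operators is also the idea behind the admissibility theorem of Jacob and Partington \cite{JP}.

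\begin{lemma}\label{L3}
Let $\Lambda$ be $m$-accretive and suppose that $(Wx,x)=\int_0^\infty|Ce^{-t\Lambda}x|^2dt$ defines a bounded operator $W$. For $2\le q<\infty$ let
\[
J=\int_0^\infty\!\!\int_{\mathbb R}\sigma^{q-2}\|C(\lambda+\Lambda)^{-1}\|_{2q}^{2q}\,d\omega\,d\sigma .
\]
Then $2^{q-2}\pi^{-2}J\le\|W\|_q^q\le c_qJ$.
\end{lemma}

\noindent\textbf{Proof.} The operator $K=(I-\Lambda)(I+\Lambda)^{-1}$ is a contraction. Put $E=\sqrt2\,C(I+\Lambda)^{-1}$ and
\[
\psi(z)=E(I-zK)^{-1}=\frac{\sqrt2}{1+z}\,C(\lambda+\Lambda)^{-1},\qquad\lambda=\frac{1-z}{1+z},\quad z\in\mathbb D.
\]
If $\hat f$ is the Laplace transform of $f$, the map $f\mapsto\sqrt2(1+z)^{-1}\hat f(\lambda)$ is unitary from $L^2(0,\infty;Z)$ onto the Hardy space $H^2(\mathbb D;Z)$. Hence $W=\Psi^*\Psi$, where $\Psi x=(EK^nx)_{n\ge0}\in\ell^2(Z)$. Since $\sigma=(1-|z|^2)|1+z|^{-2}$ and $d\nu=(4\sigma^2)^{-1}d\omega\,d\sigma$, we have
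\begin{equation}
\int_{\mathbb D}(1-|z|^2)^q\|\psi(z)\|_{2q}^{2q}\,d\nu=2^{q-2}J. \label{disc}
\end{equation}

For a compact operator $X=(X_{nm})$ on $\ell^2(Z)$ let
\[
\widetilde X(z)=(1-|z|^2)\sum_{n,m}z^n\bar z^mX_{nm}.
\]
This is a compression of $X$ by an isometry, so $\|\widetilde X(z)\|\le\|X\|$. Denote by $X^{(d)}_j$, $j\ge0$, the entries on the diagonal $n-m=d$. Parseval's identity and Hilbert's inequality give
\begin{align*}
\int_{\mathbb D}\|\widetilde X\|_2^2\,d\nu
&=\pi\sum_{d\in\mathbb Z}\int_0^1s^{|d|}\Big\|\sum_js^jX_j^{(d)}\Big\|_2^2ds\\
&\le\pi\sum_d\sum_{j,l}\frac{\|X_j^{(d)}\|_2\|X_l^{(d)}\|_2}{j+l+1}\le\pi^2\|X\|_2^2 .
\end{align*}
By complex interpolation, $\int_{\mathbb D}\|\widetilde X\|_q^q\,d\nu\le\pi^2\|X\|_q^q$. If $W\in\Sc_q$, we apply this to $X=\Psi\Psi^*$, for which $\widetilde X=(1-|z|^2)\psi\psi^*$. In view of (\ref{disc}), this is the first inequality.

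For the second one, let $J<\infty$. We show that $K^{*m}E^*\zeta\to0$ for each unit vector $\zeta\in Z$. Otherwise $|K^{*m}E^*\zeta|\ge\varepsilon>0$ for all $m$, and on every circle $|z|=\rho$ the mean of $(1-\rho^2)|\psi(z)^*\zeta|^2$ is at least $\varepsilon^2$. By Jensen's inequality and $\nu(\mathbb D)=\infty$, the integral (\ref{disc}) would diverge.

Let $D=(I-KK^*)^{1/2}$ and $\Theta x=(DK^{*m}x)_{m\ge0}\in\ell^2(H)$. Then
\[
|\Theta x|^2=|x|^2-\lim_{m\to\infty}|K^{*m}x|^2 .
\]
So $\Theta$ is a contraction, and it is isometric on the closed span of the spaces $K^{*n}E^*Z$, which contains the range of $\Psi^*$. Hence $\|W\|_q^q=\|\Psi\Theta^*\|_{2q}^{2q}$.

Now $\Psi\Theta^*$ is the Hankel matrix $(EK^{n+m}D)$. Its symbol in (d) is $\phi(z)=z\psi(z)D$, and $\phi'(z)=\psi(z)(I-zK)^{-1}D$. From $(I-zK)^{-1}Dh=\Theta^*(z^mh)_{m\ge0}$ we get
\[
\|\phi'(z)\|_{2q}\le(1-|z|^2)^{-1/2}\|\psi(z)\|_{2q}.
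\]
The conclusion follows from (d), with $r=2q$, and (\ref{disc}).\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{T3}.} The first three steps deal with $\Gamma=I$. The fourth transfers the estimates to general $\Gamma$, and the last proves the converse. Let $\chi_\tau(t)=\max\{1-t/\tau,0\}$ for $\tau>0$.

\noindent\textbf{Step 1.} The trajectory $\chi_\tau(t)T(t)x$ has input $\chi_\tau'(t)T(t)x$ and finite cost. By (a), the equation
\begin{equation}
A^*Q+QA+Q^2=F \label{Q}
\end{equation}
has a smallest solution $Q$, and $0\le Q\le\tau^{-1}I+\int_0^\tau T(t)^*FT(t)\,dt$ for every $\tau$. If $F\in\Sc_p$, the last integral is compact, and letting $\tau\to\infty$ shows that $Q$ is compact.

In this case we adapt an eigenvalue summation argument known for matrices (compare \cite{Ko}). Let $e_1,\dots,e_n$ be orthonormal eigenvectors for the $n$ largest eigenvalues $\mu_1,\dots,\mu_n$ of $Q$. The operator $\sum_{j\le n}T(t)e_j\otimes T(t)e_j$ lies between $0$ and $I$ and has trace at most $n$. Therefore $\sum_{j\le n}(QT(t)e_j,T(t)e_j)$ is largest at $t=0$. Its right derivative there is given by (\ref{E}), and so
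\[
\sum_{j\le n}\mu_j^2\le\sum_{j\le n}(Fe_j,e_j).
\]
Thus the eigenvalues of $Q^2$ are weakly majorized by those of $F$, whence
\begin{equation}
\|Q\|_{2p}^2\le\|F\|_p. \label{maj}
\end{equation}

\noindent\textbf{Step 2.} Let $F\ge0$ be any bounded operator. The operator $\Lambda=A+Q$ is $m$-accretive, and by (a)
\begin{equation}
(Qx,x)=\int_0^\infty\big(|Ce^{-t\Lambda}x|^2+|Qe^{-t\Lambda}x|^2\big)\,dt. \label{cost}
\end{equation}
So Lemma \ref{L3} applies, with $W\le Q$. Its integral $J$ contains the unknown $Q$, which we now eliminate. For $x\in D(A)$, equation (\ref{Q}) gives
\[
|(\lambda+\Lambda)x|^2=|(\lambda+A)x|^2+|Cx|^2+2\sigma(Qx,x).
\]
By accretivity, $|(\lambda+\Lambda)x|\,|x|\ge\sigma|x|^2+(Qx,x)\ge2|x|\sqrt{\sigma(Qx,x)}$. It follows that
\begin{equation}
\tfrac12|(\lambda+\Lambda)x|^2\le|(\lambda+A)x|^2+|Cx|^2\le|(\lambda+\Lambda)x|^2. \label{fac}
\end{equation}
This says that the bijection $Y=(I+G^*G)^{1/2}(\lambda+A)(\lambda+\Lambda)^{-1}$ of $H$ satisfies $\|Y\|\le1$ and $\|Y^{-1}\|\le\sqrt2$. Since
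\[
C(\lambda+\Lambda)^{-1}=G(I+G^*G)^{-1/2}\,Y,
\]
we obtain $J\le\mathcal J_q(F)\le2^qJ$. Lemma \ref{L3} yields
\begin{equation}
\mathcal J_q(F)\le4\pi^2\|W\|_q^q\le4\pi^2\|Q\|_q^q,\qquad\|W\|_q^q\le c_q\mathcal J_q(F). \label{WJ}
\end{equation}

\noindent\textbf{Step 3.} It remains to bound $Q$ in terms of $W$. Suppose first that $F$ has finite rank, so that $Q\in\Sc_2\subset\Sc_q$ by (\ref{maj}). Let $\mu_j$ be the positive eigenvalues of $Q$, with orthonormal eigenvectors $e_j$, and set
\[
m_{ij}=\int_0^\infty|(e^{-t\Lambda}e_j,e_i)|^2dt .
\]
Both $A$ and $A^*$ are $m$-accretive. Hence every orbit $y$ of $e^{-t\Lambda}$ or of $e^{-t\Lambda^*}$ satisfies $2\int_0^\infty(Qy,y)\,dt\le|y(0)|^2$, and so
\begin{equation}
\sum_i\mu_im_{ij}\le\tfrac12,\qquad\sum_j\mu_jm_{ij}\le\tfrac12. \label{row}
\end{equation}
By (\ref{cost}), $\mu_j=(We_j,e_j)+\sum_i\mu_i^2m_{ij}$. We multiply by $\mu_j^{q-1}$ and sum over $j$. As $q\ge2$, the number $\theta=1/(q-1)$ lies in $(0,1]$, and
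\[
\mu_i^2\mu_j^{q-1}=(\mu_i^q\mu_j)^\theta(\mu_i\mu_j^q)^{1-\theta}\le\theta\mu_i^q\mu_j+(1-\theta)\mu_i\mu_j^q .
\]
With (\ref{row}) and H\"older's inequality we get
\[
\|Q\|_q^q\le\|Q\|_q^{q-1}\|W\|_q+\tfrac12\|Q\|_q^q .
\]
Thus $\|Q\|_q\le2\|W\|_q$, and $\|Q\|_q^q\le c_q\mathcal J_q(F)$ by (\ref{WJ}).

For general $F$, take orthogonal projections $\Pi_n$ of finite rank increasing to the identity of $Z$, and let $F_n=C^*\Pi_nC$. By (a), the corresponding operators $Q_n$ increase and are bounded by $Q$. Their strong limit solves (\ref{Q}), so it equals $Q$ by minimality. The function $t/(1+t)$ is operator monotone, hence $\mathcal J_q(F_n)\le\mathcal J_q(F)$. The lower semicontinuity of $\|\cdot\|_q$, together with (\ref{WJ}), gives
\begin{equation}
(4\pi^2)^{-1}\mathcal J_q(F)\le\|Q\|_q^q\le c_q\mathcal J_q(F). \label{QJ}
\end{equation}

\noindent\textbf{Step 4.} Let $\Gamma\ge0$ satisfy (\ref{UH}). A standard argument (compare \cite{Li}) shows that $e^{-t(A+\Gamma)}$ is exponentially stable. Indeed, $A^*+\Gamma$ is $m$-accretive. Suppose that $(\lambda_n+A^*+\Gamma)x_n\to0$ with $|x_n|=1$ and $\re\lambda_n>0$. Taking the real part of the scalar product with $x_n$, we find $\re\lambda_n\to0$ and $\Gamma^{1/2}x_n\to0$, contrary to (\ref{UH}). So (b) applies. In particular $k<\infty$, and by (a) equation (\ref{R}) has a smallest solution $P_-$.

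We prove that every solution $P$ satisfies
\begin{equation}
g^{-1}Q\le P\le\beta Q. \label{cmp}
\end{equation}
The first inequality follows from Lemma \ref{L1}(i) and (a). For the second, note that if $\tilde y$ starts at $x$ and has input $\Gamma^{1/2}u$, then completing the square in (\ref{E}) gives
\begin{equation}
(Px,x)\le(P\tilde y(t),\tilde y(t))+\int_0^t\big(|C\tilde y|^2+|u|^2\big)\,ds. \label{ver}
\end{equation}
Let $y=e^{-t\Lambda}x$ and $v=-Qy$. The trajectory $\chi_\tau y$ has input $v_\tau=\chi_\tau v+\chi_\tau'y$, and $\|v_\tau\|_{L^2}\le\|v\|_{L^2}+\tau^{-1/2}|x|$. Define $e$ by
\[
e'+(A+\Gamma)e=v_\tau,\qquad e(0)=0 .
\]
Then $\|e\|_{L^2}\le k\|v_\tau\|_{L^2}$ and $e(t)\to0$. The function $\tilde y=\chi_\tau y-e$ is a trajectory with input $\Gamma e$, so (\ref{ver}) with $u=\Gamma^{1/2}e$ gives
\[
(Px,x)\le2\|Cy\|_{L^2}^2+(2\|F\|+\|\Gamma\|)k^2\|v_\tau\|_{L^2}^2 .
\]
Letting $\tau\to\infty$ and using (\ref{cost}), we obtain (\ref{cmp}). Estimates (\ref{main}) and (\ref{sq}) now follow from (\ref{QJ}) and (\ref{maj}).

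By (\ref{cmp}) we also have $P\le\beta gP_-$. Along the optimal trajectory $\tilde y$ of (a), $(P_-\tilde y(t),\tilde y(t))$ is the cost over $(t,\infty)$ and tends to $0$. So $(P\tilde y(t),\tilde y(t))\to0$, and (\ref{ver}) gives $P\le P_-$. This proves uniqueness.

\noindent\textbf{Step 5.} Suppose that there is a solution for every nonnegative $F\in\Sc_1$. By Lemma \ref{L2}, $\Gamma\ge0$. If (\ref{UH}) fails, there are unit vectors $x_n$ and real $\omega_n$ such that $(\Gamma x_n,x_n)\le4^{-n}$ and $r_n=(i\omega_n+A^*)x_n$ satisfies $|r_n|\le4^{-n}$. The operator
\[
F=\sum_n\big(2^{-n}x_n\otimes x_n+4^nr_n\otimes r_n\big)
\]
is in $\Sc_1$. For a corresponding solution, Lemma \ref{L1}(ii) gives $(Px_n,x_n)^2\ge2^{n-1}$, which is impossible.\hfill$\square$

\medskip

Theorems \ref{T2} and \ref{T3} together give the following statement. It shows that the exponent $2p$ in (\ref{sq}) cannot be lowered for any contraction semigroup which is not quasi-compact.

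\begin{corollary}
Let $A$ be $m$-accretive and $1\le p\le q<\infty$. Equation (\ref{R}) has a solution in $\Sc_q$ for every nonnegative $F\in\Sc_p$ if and only if $\Gamma\ge0$, (\ref{UH}) holds, and either $q\ge2p$ or $T(t)$ is quasi-compact.
\end{corollary}

\section{Application to the $H^\infty$-control problem}

The operator $\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*$ is usually indefinite. By Lemma \ref{L2}, equation (\ref{R}) is then not solvable for all $F$. Our conclusions on Schatten classes nevertheless hold for the solution used in control. We call a solution stabilizing if $e^{-t(A+\Gamma P)}$ is exponentially stable.

\begin{theorem}\label{T4}
Let $\Gamma$ be bounded and self-adjoint, and let $P$ be a stabilizing solution to (\ref{R}).

(i) If $T(t)$ is quasi-compact, $1\le p<\infty$ and $F\in\Sc_p$, then $P\in\Sc_p$.

(ii) If $A$ is $m$-accretive and $2\le q<\infty$, then $P\in\Sc_q$ if and only if $\mathcal J_q(F)<\infty$.
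\end{theorem}

\noindent\textbf{Proof.} Let $U(t)=e^{-t(A+\Gamma P)}$. Let $y$ be a bounded trajectory with input $v\in L^2$ and with $Cy\in L^2$. We apply (\ref{E}) on $[t,\infty)$ to $y_1=y$ and $y_2(s)=U(s-t)h$, for which $v_2=-\Gamma Py_2$. The right-hand side reduces to $(Pv-Fy,y_2)$. As $h$ is arbitrary,
\[
Py(t)=\int_t^\infty U(s-t)^*\big(Fy(s)-Pv(s)\big)\,ds .
\]
By Young's inequality, $\|Py\|_{L^2}\le c(\|Cy\|_{L^2}+\|v\|_{L^2})$, with $c$ independent of $y$ and $v$. In particular $(Py(t_n),y(t_n))\to0$ for some $t_n\to\infty$. Integrating (\ref{E}) with $y_1=y_2=y$ over $(0,t_n)$, we get
\begin{equation}
(Py(0),y(0))\le c'\big(\|Cy\|_{L^2}^2+\|v\|_{L^2}^2\big). \label{ind}
\end{equation}
In case (i), take $y=T(t)\Pi_sx$ and $v=0$. This gives (\ref{st}) up to the factor $c'$, hence $P\in\Sc_p$. In case (ii), take $y=e^{-t(A+Q)}x$ and $v=-Qy$, with $Q$ as in (\ref{Q}). By (\ref{ind}), (\ref{cost}) and Lemma \ref{L1}(i), $g^{-1}Q\le P\le c'Q$, and (\ref{QJ}) applies.\hfill$\square$

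\medskip

Suppose that $-A+LC$ generates an exponentially stable semigroup for some bounded $L$. By \cite{KPC}, system (\ref{sys}) admits a bounded, exponentially stabilizing state feedback for which the $L^2$ gain from $w$ to $(Cy,u)$ is less than $\gamma$ if and only if (\ref{R}) has a stabilizing solution $P$. In that case $-B_2^*P$ is such a feedback. If moreover $C^*C\in\Sc_2$, then $LC$ is compact and $T(t)$ is quasi-compact by (c). Theorem \ref{T4}(i) then shows that $P$ and the feedback are Hilbert-Schmidt at every attainable level $\gamma$.

\section{Two examples}

We begin with a variant of the example in \cite{M1}. Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded connected open set containing $0$, and let $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ and
\[
Ay=-\Delta y-\frac{\mu y}{|x|^2}-ay,\qquad0<\mu<\frac{(N-2)^2}4,\quad a\in\mathbb R .
\]
Let $\Gamma$ be the multiplication by the indicator function of a nonempty open subset of $\Omega$. By Hardy's inequality, Corollary \ref{C2} applies with $\kappa=|a|$. The first eigenvalue $\lambda_1$ of $-\Delta-\mu|x|^{-2}$ is simple and has an almost everywhere positive eigenfunction. Hence (\ref{R}) has a unique solution in $\mathcal V$ for every nonnegative $F\in\Sc_2$ if and only if $a\le\lambda_1$. Here $\Gamma$ is not compact, and for $a=\lambda_1$ the operator $A$ is not coercive.

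The second example is the Schr\"odinger equation $y_t=iy_{xx}+u$ on the real line, observed on $(0,1)$. None of $F$, $\Gamma$ and $(\lambda+A)^{-1}$ is compact.

\begin{lemma}
Let $H=Z=L^2(\mathbb R)$, $A=-i\,d^2/dx^2$ and $\Gamma=I$, and let $C$ be the multiplication by the indicator function of $(0,1)$. The solution to (\ref{R}) belongs to $\Sc_q$, $1\le q<\infty$, if and only if $q>3$.
\end{lemma}

\noindent\textbf{Proof.} Theorem \ref{T3} applies, and we may assume $q\ge2$. By Plancherel's theorem,
\[
h(\lambda):=\|G(\lambda)\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{|\lambda+i\xi^2|^2}
=\frac1{2\pi\sigma}\re\int_{\mathbb R}\frac{d\xi}{\lambda+i\xi^2}\le\frac1{2\sigma|\lambda|^{1/2}} .
\]
The integrand in (\ref{J}) is at most $\sigma^{q-2}\min\{h,h^q\}$. Let $q>3$. On $|\omega|\le1$ we use $h\le\sigma^{-3/2}$, and the integral converges. On $|\omega|\ge1$ we use $h\le\sigma^{-1}|\omega|^{-1/2}$ and split the integral in $\sigma$ at $|\omega|^{-1/2}$. It is bounded by $\frac{q-1}{q-2}|\omega|^{-(q-1)/2}$, which is integrable. So $\mathcal J_q(F)<\infty$.

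For the converse let $\omega=-b^2$, $b\ge1$, and $0<\sigma\le1/b$. Let $\zeta(x)=e^{ibx}$ on $(0,1)$ and $\zeta=0$ elsewhere. For $0\le\xi-b\le b^{-2}$ we have $|\int\zeta(x)e^{-ix\xi}dx|\ge1/2$ and $|\lambda+i\xi^2|^2\le10b^{-2}$. Hence $\|G(\lambda)\|^2\ge|G(\lambda)^*\zeta|^2\ge1/(80\pi)$. Integrating over this region we obtain, with some $c>0$,
\[
\mathcal J_q(F)\ge c\int_1^\infty s^{-(q-1)/2}\,ds ,
\]
which is infinite for $q\le3$.\hfill$\square$

\end{document}
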